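# Recursive Binary Segmentation Attains the Optimal Exponent of Information Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large categorical domain can be reduced by splitting it into two value groups and splitting the groups again. We determine how fast this procedure recovers the information about a target attribute with a fixed number $k$ of classes. Suppose that every split maximizes mutual information and that the group with the largest gain, or the largest loss, is split first. We prove that $m$ groups lose at most $C m^{-2/(k-1)+\eta}$ nats on every database, for every $\eta>0$, where $C$ depends only on $k$ and $\eta$. Class probabilities may be arbitrarily small or zero. No method, hierarchical or not, has a worst-case exponent larger than $2/(k-1)$. If the class distributions have intrinsic (Assouad) dimension $s$, the bound becomes $Cm^{-2/s+\eta}$, where $C$ also depends on $s$ and on the covering constant. The same bounds hold for the Gini index and for a splitting rule that runs in nearly linear time. Convexity of the criterion is not enough for these results. For general Lipschitz convex criteria, recursive optimal splitting needs $\epsilon^{-\Theta(k^2)}$ groups in the worst case to reach loss $\epsilon$.

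**Index Terms**—Value group hierarchy, mutual information, decision tree, data reduction, tree-structured quantization, intrinsic dimension.

## 1 Introduction

Morimoto, Fukuda, and Tokuyama [11] gave geometric algorithms for splitting the values of a categorical attribute into two groups under a convex criterion. They proposed to apply such splits recursively and to replace each value by its leaf in the resulting hierarchy, expecting little information to be lost. We study whether this expectation is justified. Each split is chosen without regard to later splits and is never revised, so the optimality of one split says little about the hierarchy.

### 1.1 Value Group Hierarchy

Consider a relation with a conditional attribute $X$, which has $n$ values, and a target attribute $Y$, which has $k\ge2$ classes. A value $v$ of $X$ has a weight $\mu(v)>0$, the fraction of records containing it. It also has a class distribution $p(v)$, a point of the probability simplex in $\mathbb R^k$. For a *value group* $A$, that is, a nonempty set of values, we write $\int_A F(p)\,d\mu$ for $\sum_{v\in A}\mu(v)F(p(v))$. The class distribution of $A$ is its *centroid*
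$$c(A)=\frac1{\mu(A)}\int_A p\,d\mu .$$

A *criterion* is a convex function $\varphi$ on the simplex. The *loss* of $A$ is
$$D(A)=\int_A\varphi(p)\,d\mu-\mu(A)\varphi(c(A)),$$
and the loss of a partition is the sum of the losses of its groups. The *mutual information* criterion is $\varphi(p)=\sum_i p_i\ln p_i$. Its loss is the amount by which $I(X;Y)$ decreases when each value is replaced by its group. The *Gini* criterion is $\varphi(p)=\sum_i p_i^2$.

The *gain* of a split of $A$ into $A_1$ and $A_2$ is $D(A)-D(A_1)-D(A_2)$. A split is *optimal* if it maximizes the gain. Starting from the whole domain and splitting every group of positive loss produces a binary tree, the *hierarchy*. A *pruning* is a partition of the domain into nodes of the hierarchy.

### 1.2 Motivating Example

Suppose that a repair log has a million product codes and that each record has one of five outcomes. An analyst wants a few hundred product categories that predict the outcome almost as well as the codes do.

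Recursive splitting faces two difficulties here. First, frequent codes decide the early splits. These splits may cut repeatedly through a cluster of rare codes with almost equal distributions, and every fragment must later be refined separately. A constant factor of waste at each scale would be enough to change the exponent of the loss.

Second, many codes never have certain outcomes. Their distributions lie on the boundary of the simplex, where entropy has unbounded slope and curvature. No comparison with squared Euclidean error is uniform there.

### 1.3 Main Results

We consider optimal splits and a cheaper rule, the *fast split*. In both cases the group with the largest gain, or the largest loss, is split first. The number $k$ is fixed throughout.

1. For mutual information and for the Gini index, the loss with $m$ groups is $O(m^{-2/(k-1)+\eta})$ for every $\eta>0$, uniformly over all databases (Theorem 3.2). The exponent $2/(k-1)$ is optimal among all partitions (Proposition 2.1).

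2. If the class distributions have dimension $(s,M)$ in the sense of Definition 2.1, the same algorithms have loss $O(m^{-2/s+\eta})$. They need not know $s$. The exponent is optimal for every integer $s$ between $1$ and $k-1$. With fast splits, loss $\epsilon$ is reached in $O(n\log n+n\log^3(1/\epsilon))$ operations (Corollary 3.1).

3. For every Lipschitz convex criterion, a hierarchy of optimal splits has a pruning with loss at most $\epsilon$ and $O(\epsilon^{-4k(k-1)})$ groups (Theorem 4.1). For each $k\ge6$, some such criterion requires $\Omega(\epsilon^{-E_k})$ groups, where $E_k\ge k^2/16$ and $E_k>(k-1)/2$ (Theorem 4.2).

The constants in the first two results depend on $k,\eta,s,M$, and our proof makes them very large.

The proof follows the convex hull of stamp points, the central object of [11], down a path of the hierarchy. On most stretches of the path, each dimension of the hull is either negligible at the start or substantial at the end. Nodes that end such a stretch have well-separated centroids, so a packing argument can count them.

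## 2 Value Groups

### 2.1 Stamp Points and Criteria

The *stamp point* of $A$ is $x(A)=\mu(A)c(A)$, the vector of class counts divided by the total number of records. Until Section 4, the criterion is mutual information or Gini. We use the following notation, where $|\cdot|$ is the Euclidean norm and square roots of vectors are taken coordinatewise.

| Criterion | $\psi(u,w)$ | Distance $d(p,a)$ |
|---|---|---|
| Mutual information | $u\ln(u/w)-u+w$ | $\lvert\sqrt p-\sqrt a\rvert$ |
| Gini | $(u-w)^2$ | $\lvert p-a\rvert$ |

Put $\Delta(p,a)=\sum_i\psi(p_i,a_i)$. For mutual information, $\Delta$ is the Kullback–Leibler divergence, with the usual conventions at zero, and $d$ is the Hellinger distance. In both cases $\psi\ge0$ and $\Delta\ge d^2$.

Direct expansion gives the standard identity [1]
$$\int_A\Delta(p,a)\,d\mu=D(A)+\mu(A)\Delta(c(A),a).\tag{1}$$
Hence disjoint groups $B_1,B_2,\ldots\subseteq A$ satisfy
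$$\sum_j\Big(D(B_j)+\mu(B_j)\Delta(c(B_j),c(A))\Big)\le D(A),\tag{2}$$
with equality if they partition $A$. In particular, $D$ is monotone under inclusion.

We have $D(A)\le k\mu(A)$ for both criteria and $D(A)\le\mu(A)$ for Gini. No binary split has gain greater than $1$. The *radius* of $A$ is $r(A)=\sqrt{D(A)/\mu(A)}$.

### 2.2 Dimension

**Definition 2.1.** *Let $s>0$ and $M\ge1$. A database has dimension $(s,M)$ if, for every point $y$ of the simplex and all $0<r\le R$, the points $p(v)$ within distance $R$ of $y$ can be covered by at most $M(R/r)^s$ balls of radius $r$. Distances are measured by $d$.*

This is the quantitative form of Assouad dimension. The simplex lies in a hyperplane, and its square root lies on a sphere. Therefore *every* database has dimension $(k-1,M)$ for some $M$ depending only on $k$.

**Example 2.1.** Suppose that every $p(v)$ is a binomial distribution with $k-1$ trials and success probability $\sin^2\theta_v$, where $0\le\theta_v\le\pi/2$. The squared Hellinger distance between two values is $2-2\cos^{k-1}(\theta_v-\theta_w)$, which is comparable to $(\theta_v-\theta_w)^2$. We can take $s=1$ for every $k$.

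The following standard packing bound shows which exponent to aim for.

**Proposition 2.1.** *For every integer $1\le s\le k-1$, there are $M$ and $c>0$ with the following property. For every $m$, some database of dimension $(s,M)$ has loss at least $cm^{-2/s}$ under every partition into at most $m$ groups.*

**Proof.** Take $2m$ equally weighted points of a rational grid in an $s$-dimensional face of the simplex, at mutual distances at least $\delta=\Omega(m^{-1/s})$. This is possible for both distances, because the Hellinger distance is at least half the Euclidean distance. Each group has at most one point at distance less than $\delta/2$ from its centroid. The loss is therefore at least $\delta^2/8$. □

### 2.3 Gain of a Single Split

A *threshold split* divides a group according to whether $p_i$ exceeds a threshold, for one class $i$. Let $g_0(A)$ be the largest gain of a threshold split of $A$. It is positive whenever $D(A)>0$. Bounds of the following type are due to Bhatt et al. [2].

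**Lemma 2.1.** *If $D(A)>0$ and $g_0=g_0(A)$, then $D(A)\le4k\,g_0\ln(e/g_0)$.*

**Proof.** Write $c=c(A)$, and fix a class $i$ and $u>0$. If the set
$$S=\{v\in A: p_i>c_i,\ \psi(p_i,c_i)>u\}$$
is nonempty, it defines a threshold split. Since $\psi(\cdot,c_i)$ increases on $[c_i,1]$, we have $\psi(c_i(S),c_i)>u$. By (2), $g_0\ge u\mu(S)$. The same argument applies to $p_i<c_i$. Thus the values of $A$ with $\psi(p_i,c_i)>u$ have weight at most $2g_0/u$.

For $u\ge1$, their weight is also at most $e^{-u}$. For Gini there are no such values. For mutual information they satisfy $p_i>e^uc_i$, and Markov's inequality applies. Hence
$$\int_A\psi(p_i,c_i)\,d\mu\le g_0+\int_{g_0}^{1/g_0}\frac{2g_0}{u}\,du+e^{-1/g_0}\le2g_0+4g_0\ln\frac1{g_0}.$$
Summing over $i$ proves the lemma. □

### 2.4 Related Work

The single split problem has been studied extensively. Breiman et al. [4] solved it for two classes by sorting. Chou [5] showed that an optimal partition assigns each value to a nearest centroid. Morimoto et al. [11] search the convex hull of stamp points by random enumeration and by *hand probing*, that is, by maximizing a linear function over the hull. Laber et al. [10] approximate the minimum impurity of one split.

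For unrestricted partitions, the worst-case loss of mutual information is $\Theta(m^{-2/(k-1)})$. Tal [15] proved the lower bound. Kartowsky and Tal [8] attained it by greedily *merging* values. Their proof finds a cheap merge among all current groups, and it does not apply to splitting, where groups in different branches are never recombined. Our local scaling of coordinates is similar to the boxes that they use.

For top-down methods, Kearns and Mansour [9] bound the classification error under a weak learning assumption. Greedy growing of tree-structured quantizers was developed by Riskin and Gray [14], and its termination and consistency were studied by Nobel and Olshen [13] and Nobel [12].

For squared error, Dasgupta and Freund [6] and Verma et al. [16] obtained rates of the form $m^{-1/O(s)}$ in terms of a local covariance dimension $s$. The latter paper includes 2-means trees. Both papers add a second kind of split to remove outliers, and both leave a constant factor in the exponent. Their constants do not depend on the ambient dimension, whereas ours do. We know of no published bound with the optimal exponent for recursive splitting by mutual information.

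Counting the nodes whose loss exceeds a threshold is a method of adaptive approximation that goes back to Birman and Solomjak [3]. Selecting a good scale by the pigeonhole principle is also a standard device. The main new step is Lemma 3.3, which derives separation of centroids from the widths of stamp point hulls.

## 3 Algorithms

### 3.1 Recursive Segmentation

For mutual information, the *$\delta$-smoothing* of a distribution $c$ is $a=(1-\delta)c+(\delta/k)\mathbf 1$. For Gini, we define it to be $c$ itself. If $\delta\le1/2$, then
$$\Delta(p,a)\le\Delta(p,c)+2\delta.\tag{3}$$

**Algorithm 3.1 (Fast Split)**

1. Find a threshold split of $A$ with the largest gain $g_0$.
2. Let $a_1,a_2$ be the $(g_0/4)$-smoothings of its two centroids.
3. Put $v$ in $A_1$ if $\Delta(p(v),a_1)\le\Delta(p(v),a_2)$, and in $A_2$ otherwise.

Step 3 is a single hand probe. By (3), the total divergence of the values from their assigned points is at most $D(A)-g_0/2$. By (1), both parts are therefore nonempty.

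**Algorithm 3.2 (Recursive Segmentation)**

1. Choose a splitting rule, optimal or fast. Choose an order, largest gain or largest loss.
2. Start with the whole domain as one group.
3. While there are fewer than $m$ groups and some group has positive loss, split the first such group in the chosen order.

Ties may be broken arbitrarily. The output is a pruning of a hierarchy built by the chosen rule, and we fix this hierarchy for the analysis.

### 3.2 Preparation

Fix a constant $0<\gamma\le1/14$. Let $\tau>0$ and $L=\ln(1/\tau)$. In Sections 3.2–3.5, $\tau$ is sufficiently small in terms of $k$ and $\gamma$ only. A node is *active* if its loss is at least $\tau$. Ancestors of active nodes are active.

The hyperplane of an optimal split can have arbitrarily large, even infinite, coefficients. We first replace it by one with moderate coefficients that separates the children almost correctly.

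**Lemma 3.1.** *Let $C$ be an active node with children $C_1,C_2$. There are distributions $a_1,a_2$ such that the affine function $\ell(p)=\Delta(p,a_2)-\Delta(p,a_1)$ satisfies*
$$\int_{C_1}\Delta(p,a_1)\,d\mu+\int_{C_2}\Delta(p,a_2)\,d\mu\le(1-L^{-2})D(C),\tag{4}$$
$$\int_{C_1}\max(-\ell,0)\,d\mu+\int_{C_2}\max(\ell,0)\,d\mu\le2\tau^3,\tag{5}$$
$$\int_{C_1}\ell\,d\mu\ge\frac{D(C)}{L^2},\qquad\int_{C_2}\ell\,d\mu\le-\frac{D(C)}{L^2}.\tag{6}$$
*For mutual information, all coordinates of $a_1$ and $a_2$ are at least $\tau^4$. Moreover, the split of $C$ has gain at least $D(C)/L^2$, and $C$ has depth at most $2L^3$.*

**Proof.** Let $g_0=g_0(C)$. If $g_0<\tau^2$, Lemma 2.1 gives $D(C)\le4k\tau^2(1+2L)<\tau$, which is false. So $g_0\ge\tau^2$, and the same lemma gives $g_0\ge2D(C)/L^2$.

Let $\Gamma$ denote the left side of (4). For a fast split, take the points $a_1,a_2$ of Algorithm 3.1. Then $\Gamma\le D(C)-g_0/2$, and the left side of (5) is zero.

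For an optimal split with gain $g\ge g_0$, take the $\tau^3$-smoothings of the centroids of the children. By (3), $\Gamma\le D(C)-g+2\tau^3$, which gives (4). Reassigning each value to the point $a_j$ of smaller divergence decreases $\Gamma$ by exactly the left side of (5). By (1) and optimality, the result is at least $D(C)-g$. This proves (5).

In both cases the smoothing gives the stated bound on the coordinates. By (1),
$$\Gamma+\int_{C_1}\ell\,d\mu=\int_C\Delta(p,a_2)\,d\mu\ge D(C).$$
This gives the first inequality in (6), and the second is symmetric.

Finally, $D(C_1)+D(C_2)\le\Gamma$ by (1), which gives the bound on the gain. The loss thus shrinks by a factor $1-L^{-2}$ at each active node, starting from at most $k$. The depth of $C$ is at most $L^2(L+\ln k)\le2L^3$. □

### 3.3 Shape of a Node

For an active node $A$, define
$$Z(A)=\Big\{\int_A fp\,d\mu\ :\ f:A\to[-1,1],\ \int_A f\,d\mu=0\Big\}\subset\mathbb R^k.$$
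This symmetric convex set consists of the differences of points of equal total weight in the convex hull of the stamp points of subsets of $A$. If $B\subseteq A$, then $Z(B)\subseteq Z(A)$. For disjoint groups $B,B'\subseteq A$, choosing $f$ constant on each of them and zero elsewhere shows that
$$\min(\mu(B),\mu(B'))\,\big(c(B)-c(B')\big)\in Z(A).\tag{7}$$

We measure $Z(A)$ in a norm adapted to $A$. Put
$$W_i(A)=\begin{cases}\sqrt{D(A)\,x_i(A)}+D(A)&\text{for mutual information,}\\ \sqrt{D(A)\,\mu(A)}&\text{for Gini,}\end{cases}\qquad\|z\|_A^2=\sum_i\frac{z_i^2}{W_i(A)^2}.$$
We write $\langle\cdot,\cdot\rangle_A$ for the corresponding inner product.

**Lemma 3.2.** *Let $A$ be active.*

*(a) Every $z\in Z(A)$ has $\|z\|_A\le2$.*

*(b) If $d(c(A),q)\le r(A)$, then $\|\mu(A)(c(A)-q)\|_A\le2\,d(c(A),q)/r(A)$.*

**Proof.** Write $c=c(A)$ and $r=r(A)$. For $z\in Z(A)$, we have $|z_i|\le\int_A|p_i-c_i|\,d\mu$. For Gini, (a) now follows from the Cauchy–Schwarz inequality, and (b) follows from $W_i=\mu(A)r$.

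For mutual information, factor $p_i-c_i=(\sqrt{p_i}-\sqrt{c_i})(\sqrt{p_i}+\sqrt{c_i})$. Cauchy–Schwarz gives
$$z_i^2\le4x_i(A)\int_A(\sqrt{p_i}-\sqrt{c_i})^2\,d\mu .$$
These integrals sum to at most $D(A)$, and $W_i^2\ge D(A)x_i(A)$. This proves (a). For (b), use $W_i=\mu(A)r(\sqrt{c_i}+r)$ and $|c_i-q_i|\le|\sqrt{c_i}-\sqrt{q_i}|(2\sqrt{c_i}+r)$. □

Define the *time* of an active node by
$$t(A)=\ln\frac1{\mu(A)}+\ln\frac k{D(A)}+\sum_{i=1}^k\ln\frac{2k}{W_i(A)}.$$
Each term is nonnegative and nondecreasing along a path from the root, and the first is strictly increasing. Active nodes have $\mu(A)\ge\tau/k$ and $W_i(A)\ge\tau$. Therefore
$$0\le t(A)\le T:=2(k+2)L.$$
If $B\subseteq A$ are active nodes with $t(B)-t(A)\le h$, then
$$\mu(B)\ge e^{-h}\mu(A),\qquad D(B)\ge e^{-h}D(A),\qquad\|z\|_A\le\|z\|_B\le e^h\|z\|_A.\tag{8}$$

The shape of $A$ is described by the Kolmogorov widths
$$\sigma_j(A)=\min_{\dim U=j-1}\ \max_{z\in Z(A)}\ \min_{u\in U}\|z-u\|_A\qquad(1\le j\le k+1),$$
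where $U$ ranges over linear subspaces of $\mathbb R^k$. They are nonincreasing in $j$, and $\sigma_{k+1}=0$. For active nodes $B\subseteq A$, (8) gives
$$\sigma_j(B)\le e^{t(B)-t(A)}\sigma_j(A).\tag{9}$$
A width can thus fall abruptly, but it can recover only at a bounded rate.

We use the time scales
$$\mathcal H=\{L(\gamma^2/2)^i:\ 1\le i\le\lceil\gamma^{-2}\rceil\}.$$
Each $h\in\mathcal H$ is a fixed positive multiple of $L$. Hence $e^h$ exceeds any fixed power of $L$ when $\tau$ is small.

**Definition 3.1.** *A pair of active nodes $B\subseteq A$ is $h$-stable if $t(B)-t(A)\le h$ and, for every $1\le j\le k$,*
$$\sigma_j(A)\le e^{-7h}\quad\text{or}\quad\sigma_j(B)\ge e^{-\gamma h}.$$

### 3.4 Separation of Centroids

**Lemma 3.3.** *Let $h\in\mathcal H$. Let $B,B'\subseteq A$ be disjoint nodes, each forming an $h$-stable pair with $A$, and suppose that $\mu(B')\ge\mu(B)/2$. Then*
$$d(c(B),c(B'))\ge e^{-\gamma h}\,r(B)/10 .$$

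**Proof.** Let $C$ be the lowest common ancestor of $B$ and $B'$. Label its children so that $B\subseteq C_1$ and $B'\subseteq C_2$. Take $a_1,a_2,\ell$ from Lemma 3.1, and write $\ell(p)=\lambda\cdot p+\text{const}$. Here $\lambda_i=\ln(a_{1i}/a_{2i})$ for mutual information, and $\lambda=2(a_1-a_2)$ for Gini. Put $\rho=e^{-\gamma h}$.

*Step 1: The function $\ell$ is not too steep.* We claim that
$$|\lambda\cdot z|\le e^hD(A)\|z\|_A\le e^hD(A)\|z\|_B\qquad(z\in\mathbb R^k).\tag{10}$$
The integrals over $C_j$ of $d(p,a_j)^2$ and of $d(p,c(A))^2$ are both at most $D(A)$, by (4) and (1). Also $\mu(C_j)\ge e^{-h}\mu(A)$, because $C_j$ contains $B$ or $B'$. The triangle inequality in $L^2$ gives
$$d(a_j,c(A))\le2e^{h/2}r(A)\qquad(j=1,2).$$
For Gini, it follows that $(\sum_i\lambda_i^2W_i(A)^2)^{1/2}\le8e^{h/2}D(A)$, which proves (10).

For mutual information, we have $|\lambda_i|\le4L$. The inequality $1-e^{-y/2}\ge y/(2+y)$ for $y\ge0$ yields
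$$\sqrt{a_{1i}}\,|\lambda_i|\le(2+4L)\,|\sqrt{a_{1i}}-\sqrt{a_{2i}}|.$$
Consequently,
$$\Big(\sum_ic_i(A)\lambda_i^2\Big)^{1/2}\le(2+4L)\,d(a_1,a_2)+4L\,d(c(A),a_1)\le32Le^{h/2}r(A).$$
Hence
$$\Big(\sum_i\lambda_i^2W_i(A)^2\Big)^{1/2}\le\big(32Le^{h/2}+4L\sqrt k\big)D(A)\le e^hD(A),$$
and (10) follows.

*Step 2: The negligible directions can be discarded.* Let $J$ be the number of indices $j$ with $\sigma_j(A)>e^{-7h}$. By the definition of $\sigma_{J+1}(A)$ and by (8), there is a $J$-dimensional subspace $U$ such that every point of $Z(A)$ is within $e^{-6h}$ of $U$ in the norm $\|\cdot\|_B$.

Let $\xi\in U$ be the vector with $\lambda\cdot u=\langle\xi,u\rangle_B$ for all $u\in U$, and put $P=\|\xi\|_B$. Orthogonal projection onto $U$ and (10) give
$$|\lambda\cdot z-\langle\xi,z\rangle_B|\le e^{-5h}D(A)\qquad(z\in Z(A)).\tag{11}$$

Let $z_0$ be the vector (7) for the groups $C_1,C_2$. By (6) and (8),
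$$\lambda\cdot z_0\ge D(C)/L^2\ge3e^{-2h}D(A).$$
By Lemma 3.2(a) and (8), $\|z_0\|_B\le2e^h$. Now (11) gives
$$P\ge e^{-3h}D(A).$$
In particular, $J\ge1$, and the error in (11) is at most $e^{-2h}P$. Since $5h\le2L$, we also have $\tau^3\le e^{-5h}D(A)\le e^{-2h}P$.

*Step 3: The function $\ell$ varies substantially on $B$.* Stability gives $\sigma_J(B)\ge\rho$. The subspace $U'=\{u\in U:\langle\xi,u\rangle_B=0\}$ has dimension $J-1$. Some $z\in Z(B)$ is therefore at distance at least $\rho$ from $U'$ in $\|\cdot\|_B$. This point is within $e^{-6h}$ of $U$. After a change of sign if necessary, $\langle\xi,z\rangle_B\ge P(\rho-e^{-6h})$. By (11),
$$\lambda\cdot z\ge P\rho/2.$$

*Step 4: The centroid of $B$ is away from the hyperplane.* Write $z=\int_Bfp\,d\mu$ as in the definition of $Z(B)$, so that $\int_Bf\ell\,d\mu=\lambda\cdot z$. Since $0\le1-f\le2$, (5) gives $\int_B(1-f)\ell\,d\mu\ge-4\tau^3$. Applying (5) to $B'$ as well, we obtain
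$$\mu(B)\,\ell(c(B))\ge P\rho/2-4\tau^3,\qquad\mu(B')\,\ell(c(B'))\le2\tau^3.$$

Let $w$ be the vector (7) for $B,B'$. Since $\mu(B')\ge\mu(B)/2$, these inequalities give $\lambda\cdot w\ge P\rho/4-6\tau^3$. On the other hand, (11) gives $\lambda\cdot w\le P\|w\|_B+e^{-2h}P$. Thus
$$\|\mu(B)(c(B)-c(B'))\|_B\ge\|w\|_B\ge\rho/4-7e^{-2h}\ge\rho/5.$$
If $d(c(B),c(B'))\le r(B)$, Lemma 3.2(b) completes the proof. Otherwise the conclusion is immediate. □

From now on the database has dimension $(s,M)$, and we put $\alpha=s/(s+2)$.

**Lemma 3.4.** *Let $h\in\mathcal H$. Suppose that $N$ disjoint nodes $B\subseteq A$ each form an $h$-stable pair with $A$, and that they all have $\mu(B)\in[\mu_*,2\mu_*)$ and $D(B)\in[D_*,2D_*)$. Then*
$$N\le K_1e^{k\gamma h}\,(D(A)/D_*)^\alpha,$$
*where $K_1\ge1$ depends only on $k,s,M$.*

**Proof.** Put $r_*=\sqrt{D_*/\mu_*}$ and $R=\sqrt{2D(A)/(N\mu_*)}$. Every $r(B)$ lies between $r_*/\sqrt2$ and $\sqrt2r_*$. By (2), $ND_*\le D(A)$, so $R\ge\sqrt2r_*$. By (2) and Markov's inequality, at least $N/2$ of the centroids are within distance $R$ of $c(A)$.

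Each node $B$ contains a value within distance $r(B)$ of $c(B)$. For the nodes just selected, these values lie within $2R$ of $c(A)$. They are covered by $M(2R/r_*)^s$ balls of radius $r_*$, and the concentric balls of radius $3r_*$ cover the selected centroids.

By Lemma 3.3, the centroids are at mutual distances at least $e^{-\gamma h}r_*/15$. The metric $d$ embeds isometrically in $\mathbb R^k$. A comparison of volumes shows that each enlarged ball contains at most $(91e^{\gamma h})^k$ centroids. Hence
$$\frac N2\le M(91e^{\gamma h})^k\Big(\frac{8D(A)}{ND_*}\Big)^{s/2}.$$
Solving for $N$ proves the lemma. □

### 3.5 Choice of the Time Scale

Consider the path from the root to an active node. For a given $h$, divide it into *blocks*, the maximal runs of nodes with the same value of $\lfloor t/h\rfloor$. A block is *stable* if its last node and its first node form an $h$-stable pair.

**Lemma 3.5.** *For every such path, there is an $h\in\mathcal H$ for which at most $17k\gamma T/h$ blocks are unstable.*

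**Proof.** Fix $1\le j\le k$. For $u\ge t(\text{root})$, let $A_u$ be the last node of the path with $t(A_u)\le u$. Define
$$F_j(u)=-\ln\sigma_j(A_u)-(u-t(A_u))\in(-\infty,\infty].$$
By (9), $F_j(u)+u$ is nondecreasing.

Call a block *$j$-bad* if $F_j<7h$ at the time of its first node and $F_j>\gamma h$ at the time of its last node. Every unstable block is $j$-bad for some $j$. Let
$$E_{j,h}=\{u\in[t(\text{root}),2T]:\ \gamma h/2<F_j(u)\le h/\gamma\}.$$
For fixed $j$, these sets are disjoint as $h$ ranges over $\mathcal H$. We can therefore choose $h\in\mathcal H$ so that their lengths satisfy $\sum_j|E_{j,h}|\le2k\gamma^2T$.

Suppose that a $j$-bad block ends at time $u$. Then $F_j>\gamma h/2$ throughout $I=[u,u+\gamma h/2]$. There are two cases.

*Case 1: $F_j\le h/\gamma$ throughout $I$.* Then $I\subseteq E_{j,h}$. For fixed $j$, each point lies in the intervals $I$ of at most two blocks. The number of blocks in this case, summed over $j$, is at most
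$$\sum_j\frac{4|E_{j,h}|}{\gamma h}\le\frac{8k\gamma T}h.$$

*Case 2: $F_j>h/\gamma$ somewhere in $I$.* Then $F_j>h/(2\gamma)\ge7h$ throughout $[u+h,u+h/(2\gamma)]$, and no $j$-bad block starts there. Every $j$-bad block that ends in $[u,u+h/(2\gamma)]$ must therefore end before $u+2h$. There are at most three such blocks. Scanning $[0,T]$ from left to right, we find at most
$$3(1+2\gamma T/h)\le9\gamma T/h$$
blocks in this case for each $j$.

Adding the two cases proves the lemma. □

### 3.6 Quality Analysis

**Theorem 3.1.** *Let the criterion be mutual information or Gini, and let $\beta>s/(s+2)$. There is $\tau_0=\tau_0(k,s,M,\beta)>0$ with the following property. For every database of dimension $(s,M)$ and every $0<\tau\le\tau_0$, a hierarchy built by optimal or fast splits has at most $\tau^{-\beta}$ nodes of loss at least $\tau$.*

**Proof.** Choose $\gamma\le1/14$ so that $\alpha+38k(k+2)\gamma<\beta$. For each active node, choose $h$ by Lemma 3.5. Let $A_i$ and $B_i$, for $1\le i\le\nu$, be the first and last nodes of the blocks on its path. Thus $A_1$ is the root, $A_{i+1}$ is a child of $B_i$, and $B_\nu$ is the node itself. We have $\nu\le2T/h$, which is bounded in terms of $k$ and $\gamma$.

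The *signature* of the node consists of $h$, $\nu$, and the following data for each block:

- whether the block is stable;
- the depth of $B_i$;
- the powers of two $\mu_i$ and $D_i$ with $\mu(B_i)\in[\mu_i,2\mu_i)$ and $D(B_i)\in[D_i,2D_i)$.

Depths are at most $2L^3$, and each of $\mu_i,D_i$ has $O(L)$ possible values. There are thus at most $L^{K_2}$ signatures, where $K_2$ depends only on $k$ and $\gamma$.

Fix a signature that occurs, and put $D_0=k$. Then $D_0\ge D_1\ge\cdots\ge D_\nu>\tau/2$ and $D(A_i)\le2D_{i-1}$. We count the nodes with this signature by choosing $B_1,A_2,B_2,\ldots$ in turn.

Given $A_i$, the nodes that can occur as $B_i$ have the same depth, so they are disjoint. If the block is unstable, (8) shows that there are at most $e^h$ of them. If it is stable, Lemma 3.4 bounds their number by $2K_1e^{k\gamma h}(D_{i-1}/D_i)^\alpha$. Given $B_i$, there are two choices for $A_{i+1}$.

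All ratios $D_{i-1}/D_i$ are at least one, and their product is at most $2k/\tau$. By Lemma 3.5, the number of nodes with this signature is at most
$$(4K_1)^\nu\,e^{17k\gamma T}\,e^{k\gamma h\nu}\,(2k/\tau)^\alpha\le(4K_1)^\nu(2k)^\alpha\,\tau^{-\alpha-38k(k+2)\gamma}.$$
After multiplication by $L^{K_2}$, this is less than $\tau^{-\beta}$ for all sufficiently small $\tau$. □

**Theorem 3.2.** *Let the criterion be mutual information or Gini, and let $\eta>0$. On every database of dimension $(s,M)$ and for every $m\ge1$, Algorithm 3.2 has loss at most*
$$C(k,s,M,\eta)\,m^{-2/s+\eta}.$$
*This holds for either splitting rule and either order. In particular, on every database the loss is at most $C(k,\eta)\,m^{-2/(k-1)+\eta}$.*

**Proof.** Choose $\alpha<\beta<\beta'<1$ with $1-1/\beta'\le-2/s+\eta$. This is possible because $1-1/\alpha=-2/s$. The loss never exceeds $k$, so we may assume that $m$ is large. Put $\tau=m^{-1/\beta'}$.

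Suppose that an output group has loss at least $\tau$. Then the algorithm made $m-1$ splits. At each of them, that group or one of its ancestors was available. The available node had loss at least $\tau$ and, by Lemma 3.1, gain at least $\tau/L^2$. Under either order, the node actually split had loss at least $\tau/L^2$. Theorem 3.1 gives
$$m-1\le(L^2/\tau)^\beta=L^{2\beta}m^{\beta/\beta'},$$
which is false for large $m$.

Every output group therefore has loss less than $\tau$, and the total loss is at most $m\tau=m^{1-1/\beta'}$. □

**Corollary 3.1.** *Fix $k,s,M,\eta$, and let $0<\epsilon\le1/2$. For either criterion and a database of dimension $(s,M)$, run Algorithm 3.2 with fast splits in the order of largest loss until the loss is at most $\epsilon$. It produces $O(\epsilon^{-s/2-\eta})$ groups and a tree of depth $O(\log^3(1/\epsilon))$. Given the stamp points of the $n$ values, it uses $O(n\log n+n\log^3(1/\epsilon))$ operations, counting arithmetic and logarithms at unit cost.*

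**Proof.** The bound on the number $m$ of groups follows from Theorem 3.2. Every node that is split has loss at least $\epsilon/m$, so Lemma 3.1 gives the depth bound. Sort the values once by each coordinate and pass the sorted lists to the children. A fast split then costs $O(k^2)$ operations per value, and each level costs $O(k^2n)$. Maintaining the order of the groups costs $O(n\log n)$. □

## 4 General Convex Criteria

The search for one split in [11] needs only convexity of the criterion. We now ask what convexity guarantees for the hierarchy.

A Lipschitz convex function on the simplex can be approximated from below, within $\epsilon$, by a maximum of $O(\epsilon^{-(k-1)/2})$ affine functions [7]. Grouping values by the maximizing function gives a partition of that size with loss at most $\epsilon$. For recursive splitting, the exponent turns out to be quadratic in $k$.

### 4.1 Upper Bound

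**Theorem 4.1.** *Let $\varphi$ be convex and $1$-Lipschitz, and let $0<\epsilon\le1$. Starting from the whole domain of any database, split optimally every node $A$ with $D(A)>\epsilon\mu(A)$. The resulting partition has loss at most $\epsilon$ and at most $C(k)\,\epsilon^{-4k(k-1)}$ groups.*

**Proof.** The bound on the loss is immediate. We work in the $(k-1)$-dimensional affine hull of the simplex. For each point $y$ of the simplex, let $H_y\le\varphi$ be an affine function with $H_y(y)=\varphi(y)$ and gradient of norm at most $1$.

*Each split has a substantial gain.* Let $A$ be an internal node with optimal gain $g$. For any two points $y,y'$, assigning each value to the larger of $H_y$ and $H_{y'}$ shows that
$$\int_A\max(H_y,H_{y'})\,d\mu\le\mu(A)\varphi(c(A))+g.\tag{12}$$
Take an $(\epsilon/4)$-net $\mathcal N$ of the simplex with $O(\epsilon^{-(k-1)})$ points. Then $\max_{y\in\mathcal N}H_y\ge\varphi-\epsilon/2$. Since $\int_A(\varphi-H_{c(A)})\,d\mu=D(A)>\epsilon\mu(A)$, we get
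$$\sum_{y\in\mathcal N}\int_A\max(H_y-H_{c(A)},0)\,d\mu\ge\epsilon\mu(A)/2.$$
By (12), each term is at most $g$. Hence $g\ge\theta\mu(A)$, where $\theta=\kappa\epsilon^k\le1$ and $\kappa>0$ depends only on $k$.

*Each split is a deep hyperplane cut.* Let $A_1,A_2$ be the children, and put $\ell=H_{c(A_1)}-H_{c(A_2)}$. We have
$$\sum_j\int_{A_j}H_{c(A_j)}\,d\mu=\mu(A)\varphi(c(A))+g.$$
Comparison with (12) shows that $\ell\ge0$ on $A_1$ and $\ell\le0$ on $A_2$. Since $\int_AH_{c(A_j)}\,d\mu\le\mu(A)\varphi(c(A))$, it also follows that $\int_{A_1}\ell\,d\mu\ge g$ and $\int_{A_2}\ell\,d\mu\le-g$. Thus $\ell\ge\theta$ at some value of $A_1$, and $\ell\le-\theta$ at some value of $A_2$.

Give the root the whole simplex as its *cell*, and set
$$K(A_1)=K(A)\cap\{\ell\ge0\},\qquad K(A_2)=K(A)\cap\{\ell\le0\}.$$
Each cell contains the distributions of its values. The gradient of $\ell$ has norm at most $2$, and the simplex has diameter less than $2$. Therefore $K(A)$ has width at least $\theta$ in the direction normal to its cut. For the same reason, the cell of each child contains a copy of $K(A)$ scaled by $\theta/4$ about the value just found.

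*Counting the leaves.* Put $Q=2^k$ and $\zeta=\theta^2/(16k^2Q)$. Let $K^+(A)$ be the $\zeta$-neighborhood of $K(A)$. Let $\Phi(A)\ge1$ be its volume divided by the volume of a ball of radius $\zeta$.

Fix an internal node $A$. On each downward path from $A$, the first node $E$ that is a leaf or has $\Phi(E)<\Phi(A)/Q$ is called an *exit*. The parent $E'$ of an exit satisfies $\Phi(E')\ge\Phi(A)/Q$.

A convex subset with at least a fraction $1/Q$ of the volume of a convex body has, in each direction, at least a fraction $1/(kQ)$ of its width. Indeed, let $S$ be the largest volume of a section of the body normal to that direction. The body has volume at least $S/k$ times its width, while the subset has volume at most $S$ times its own width.

Apply this to $K^+(E')\subseteq K^+(A)$, in the direction normal to any cut on the path from $A$ to $E$. In that direction, $K(E')$ has width at least $\theta/(kQ)-2\zeta\ge\theta/(2kQ)$. Hence $K(E)$ has width at least $\theta^2/(8kQ)$.

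The center of gravity of a convex body in dimension $k-1$ is at least $1/k$ of the width away from a supporting hyperplane. So the center of gravity of $K(E)$ is at distance at least $2\zeta$ from each of these cuts. Shrinking $K^+(E)$ by a factor two about this point gives a subset of $K^+(A)$ that lies strictly on the side of $E$ of each such cut. These subsets are disjoint for distinct exits, so
$$\sum_{E}\Phi(E)\le2^{k-1}\Phi(A).$$

We claim by induction that $A$ has at most $2^k\Phi(A)^2$ leaves below it. At most $2^{k-1}\Phi(A)$ exits are leaves. The other exits contribute at most
$$2^k\,\frac{\Phi(A)}Q\sum_E\Phi(E)\le2^{k-1}\Phi(A)^2$$
leaves. This proves the claim. At the root, the bound is $O(\zeta^{-2(k-1)})=O(\epsilon^{-4k(k-1)})$. □

### 4.2 Lower Bound

Put
$$E_k=\tfrac14\big\lfloor(k+2)^2/4\big\rfloor-1 .$$
For $k\ge6$, we have $E_k\ge k^2/16$ and $E_k>(k-1)/2$.

**Theorem 4.2.** *For every $k\ge6$, there is a Lipschitz convex criterion with the following property. For every sufficiently small rational $\epsilon>0$, there is a database on which*

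1. *some partition into $O(\epsilon^{-(k-2)/2})$ groups has loss at most $\epsilon$, and*
2. *in every hierarchy of optimal splits, every pruning with loss at most $\epsilon$ has $\Omega(\epsilon^{-E_k})$ groups.*

**Proof.** Let $a=\lceil k/2\rceil$ and $b=k-1-a$. Use affine coordinates $u=(y,z)\in\mathbb R^a\times\mathbb R^b$, defined by $p_i=(2+u_i)/(4k)$ for $i<k$. The cube $[-2,2]^{k-1}$ lies in the simplex. The criterion is
$$\varphi(y,z)=\max(|y|-1,0)+|z|^2 .$$
The gain of a split is the sum of a nonnegative $y$-gain and a nonnegative $z$-gain.

Choose a set $V$ of $N=\Theta(\epsilon^{-(a-1)/2})$ rational unit vectors in $\mathbb R^a$, at mutual distances at least $8\sqrt\epsilon$. We may assume that $N\ge100$. Choose a rational grid $\mathcal G\subset[0,1]^b$ whose spacing $\xi$ satisfies
$$\xi^2\ge48b\epsilon/N,\qquad\xi^2=O(\epsilon/N).$$
The values are the pairs $(\omega,z)\in V\times\mathcal G$. They have equal weights and are placed at $((1+2\epsilon)\omega,z)$. All coordinates are rational, so a finite relation realizes these data.

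For the first claim, group the values with equal $\omega$ into cubes of diameter $\sqrt\epsilon$ in the $z$-coordinates. The loss is at most $\epsilon$, and there are $O(N\epsilon^{-b/2})=O(\epsilon^{-(k-2)/2})$ groups.

For the second claim, call a group *concentrated* if its mean of $y$ has norm greater than $1$. If $e$ is the unit vector in the direction of that mean, the average of $|\omega-e|^2$ over the group is less than $4\epsilon$. More than three quarters of its values then have $|\omega-e|<4\sqrt\epsilon$, and all of these share a single $\omega$.

Consider a node $A=V\times Q$ with $|Q|\ge2$. It is not concentrated. We show that its children are again products with $V$. Let $G$ be the largest $z$-gain of a split of $A$.

In some coordinate of $z$, at least a fraction $1/(2b)$ of $Q$ differs from a median. Otherwise more than half of $Q$ would be a single point. A threshold next to this median cuts off a fraction between $1/(4b)$ and $1/2$. Hence
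$$G\ge\frac{\xi^2\mu(A)}{8b}\ge\frac{6\epsilon\mu(A)}N.$$

Let $\bar z(S)$ denote the mean of $z$ over $S\subseteq A$, and put $w(S)=\int_S(z-\bar z(A))\,d\mu$. The $z$-gain of the split defined by $S$ is
$$\frac{|w(S)|^2}{\mu(S)}+\frac{|w(S)|^2}{\mu(A\setminus S)}.\tag{13}$$
Thus $|w(S)|^2\le G\mu(S)$ for every $S$. If $S=\{\omega\}\times Q'$, applying this inequality to $V\times Q'$ gives the stronger bound $|w(S)|^2\le G\mu(S)/N$.

Now suppose that $S$ is concentrated. Then $\mu(S)\le4\mu(A)/(3N)$, so its complement is not concentrated. The $y$-gain is at most $2\epsilon\mu(S)\le4G/9$. Treating the dominant $\omega$ and the remaining values of $S$ separately, we obtain
$$|w(S)|\le\sqrt{G\mu(S)}\,\big(N^{-1/2}+\tfrac12\big).$$
By (13), the $z$-gain is at most $G/2$. The total gain is less than $G$, so the split is not optimal. An optimal split therefore has no concentrated part. Its $y$-gain is zero and its $z$-gain is $G$.

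Such a split cannot divide a fiber $V\times\{z\}$. Regard the weight of the fiber assigned to $S$ as a real variable. Then (13) is convex in this variable, with second derivative
$$\frac{2|z-\bar z(S)|^2}{\mu(S)}+\frac{2|z-\bar z(A\setminus S)|^2}{\mu(A\setminus S)}.$$
This is positive at the given split, because the two means differ. If the fiber were divided, moving all of it to one of the two sides would give a $z$-gain greater than $G$.

By induction, every node is either a product $V\times Q$ or a subset of one fiber. No such node $A$ with at least two values is concentrated, so its loss is at least $2\epsilon\mu(A)$. A pruning with loss at most $\epsilon$ must therefore keep at least half of all values as singletons. Its size is at least
$$\tfrac12N|\mathcal G|=\Omega\big(\epsilon^{-(a-1)/2-b(a+1)/4}\big)=\Omega(\epsilon^{-E_k}),$$
because $(a+1)(b+2)=\lfloor(k+2)^2/4\rfloor$. □

In this example one split recovers only a tiny part of the loss due to $y$, so the algorithm keeps refining $z$. Lemma 2.1 excludes this behavior for mutual information and for the Gini index.

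## 5 Concluding Remarks

For a fixed number of classes, recursive binary segmentation by mutual information has the best possible worst-case exponent of information loss, and it adapts to the intrinsic dimension of the class distributions. A threshold search followed by one hand probe at each node is enough to obtain this exponent. For general Lipschitz convex criteria, the worst-case exponent in the number of groups rises from order $k$ to order $k^2$.

Three questions remain. We do not know whether the factor $m^\eta$ can be removed for mutual information when $s=k-1$, as it can for greedy merging [8]. Our constants are too large to give numerical guarantees at practical sizes, and a bound with polynomial dependence on $k$ would be valuable. Finally, Theorems 4.1 and 4.2 leave the coefficient of $k^2$ between $1/16$ and $4$.
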